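\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\SD}{\operatorname{SD}}
\newcommand{\Dec}{\operatorname{Dec}}
\newcommand{\Tol}{\operatorname{Tol}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}

\title{Distributed Private Data Analysis Beyond an Honest Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study information-theoretic differential privacy among $n$ honest-but-curious parties, each holding one record, any $t$ of whom may collude. For $t<n/2$, secure function evaluation (SFE) lets the parties run any analysis that a trusted curator can run. For $t\ge n/2$, general SFE is impossible.

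Beimel, Nissim, and Omri asked what is gained by designing an analysis together with its protocol, instead of choosing the analysis first and then applying SFE. We show that one can give up the honest majority.
\begin{itemize}
\item For every constant $c>0$, \emph{every} differentially private analysis of a random sample can be emulated by polynomially many parties, with privacy against coalitions of size $n/2+n^{1-c}$.
\item SFE cannot achieve this. Already at $t=\lceil n/2\rceil$, learning parities by securely evaluating a differentially private function takes exponentially many parties.
\item The coalition size is optimal: no such general emulation exists for $t=n/2+n^{1-o(1)}$.
\end{itemize}
The emulation is a feasibility result. It gives $(\eps,\delta)$-differential privacy, and its communication is far from polynomial.
\end{abstract}

\paragraph{Keywords.} Differential privacy, dishonest majority, secure function evaluation, counting queries.

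\section{Introduction}

Suppose that $n$ parties each hold one sensitive record and wish to analyze their data without a trusted curator. Beimel, Nissim, and Omri~\cite{BNO} formalized the privacy goal: the joint view of any $t$ parties should be differentially private with respect to each remaining record. They compared two ways of reaching it. In the \emph{natural paradigm}, one picks a differentially private function and evaluates it by an SFE protocol. In the other, the function and the protocol are designed together, and a coalition may learn more than the output. They showed that for binary sum, joint design saves messages over SFE of any symmetric approximation when an error of about $\sqrt n$ is acceptable, and saves none in constant-round protocols with smaller error.

This leaves open whether joint design changes \emph{which analyses are possible}. When $t<n/2$ it does not, because every function has an SFE protocol~\cite{BGW,CCD}. At $t\ge n/2$ that tool disappears. The only Boolean functions with private protocols are then exclusive-ors of functions of single inputs~\cite{CK}. The parties can still compute noisy sums, but tasks such as learning parities need exponentially many of the obvious ones. It is therefore plausible that an honest majority is as essential for differential privacy as it is for SFE. We prove that it is not.

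\subsection{The Underlying Model}

We work in the distributed model of~\cite{BNO}. Every two parties share a private channel. Parties follow the protocol, are computationally unbounded, and all obtain the same output. There is no setup. Privacy must hold for every coalition of size at most $t$ and for worst-case inputs. We call $w=2t-n$ the \emph{margin} of the coalition.

For an analysis $M$ of $m$ records and a distribution $P$, let $M(P)$ be the output distribution of $M$ on $m$ independent samples from $P$. Let $P_\bx$ be the empirical distribution of the input vector $\bx$.

\subsection{Our Results}

Our main result is a general emulation of the trusted curator.

\begin{theorem}\label{thm:main}
There is a constant $C$ for which the following holds. Let $M:D^m\to O$ be $(1,\delta_0)$-differentially private, where $D,O$ are finite and $|D|\ge2$. Let $\alpha,\eps,\delta\in(0,1)$ and
\[
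B=\left\lceil C\left(\frac{m^2\ln|D|}{\alpha^2}+\frac1\eps+\ln\frac1\delta\right)\right\rceil .
\]
If $n\ge B^{45}$ and $2t-n\le n/B^{37}$, then there is a $(t,\eps,\delta)$-differentially private $n$-party protocol whose output on every input $\bx$ is within statistical distance $\alpha+8\sqrt{m\delta_0}$ of $M(P_\bx)$. If the inputs are independent samples from $P$, the output is within the same distance of $M(P)$.
\end{theorem}

For $0<c\le 1$ and $t\le n/2+n^{1-c}$, both conditions hold once $n\ge B^{45/c}$. Thus any statistical task that a private curator can solve remains solvable against such coalitions, with polynomial overhead in the sample size and the record length. For instance, a curator can privately and agnostically learn any finite class $\mathcal C$ from a sample of size polynomial in $\log|\mathcal C|$ and $1/\alpha$~\cite{KLNRS}. This gives:

\begin{corollary}\label{cor:learn}
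Fix $c>0$. Every class $\mathcal C$ of Boolean functions on $\{0,1\}^d$ can be agnostically learned with excess error $\alpha$ by a $(t,\eps,\delta)$-differentially private protocol with $t=\lfloor n/2+n^{1-c}\rfloor$ and $n=\operatorname{poly}(d,\log|\mathcal C|,1/\alpha,1/\eps,\log(1/\delta))$.
\end{corollary}

Two lower bounds complete the picture. The first shows that joint design is essential. It covers all functions, symmetric or not.

\begin{theorem}\label{thm:sfe}
Let $\hat f$ be a $(1,\delta)$-differentially private function of $n$ records that learns parities on $d$ bits with error $1/32$. If $\hat f$ has a $t$-secure SFE protocol with statistical error $\zeta$ for some $t\ge n/2$, then $n\,(2^{-d/2}+\delta+\zeta)=\Omega(1)$.
\end{theorem}

So for $\delta,\zeta=o(1/n)$ the natural paradigm needs $\Omega(2^{d/2})$ parties, where joint design needs $\operatorname{poly}(d)$. The second bound holds for arbitrary protocols.

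\begin{theorem}\label{thm:margin}
If a $(t,1,\delta)$-differentially private protocol learns parities on $d$ bits with error $\alpha>0$, and $2t-n\ge16\alpha n$, then $n\,(2^{-d/2}+\delta)=\Omega(1)$.
\end{theorem}

Take $\alpha=1/d$ and $\delta=o(1/n)$. If $2t-n=n^{1-o(1)}$, Theorem~\ref{thm:margin} rules out every $n$ that is polynomial in $d$. Hence the general polynomial emulation of a curator ends exactly at $t=n/2+n^{1-o(1)}$.

We have not optimized the exponents in Theorem~\ref{thm:main}, and the communication of our protocol is triply exponential. We do not know whether polynomial communication or $\delta=0$ is achievable.

\subsection{Techniques}

We reduce the emulation of $M$ to answering exponentially many counting queries. A curator would do this by private multiplicative weights~\cite{HR}, which makes a long sequence of threshold tests and pays in privacy only for the few that succeed. Without an honest majority a threshold cannot be evaluated securely, so the failed tests leak as well.

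We build a threshold test whose leakage is tailored to each coalition. Every set of $n-t$ parties, of which one is the true honest set, is assigned a coarse upper estimate of its own count. When the estimates on the two sides of the true cut already show that the test fails, the coalition learns essentially only those estimates. The estimates of all the other sets steer the protocol but stay hidden. The device that permits this is a subprotocol in which two disjoint sets obtain a multiplication triple, and \emph{a secret function of the inputs decides which of them dealt it}.

The estimates come from a separate run of multiplicative weights for each set. No party ever executes these runs. When $w>0$, a coalition can observe exponentially many runs that are close to the honest one. We randomize the update rule so that all of them together update on only polynomially many queries.

\subsection{Related Work}

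The model and the question come from~\cite{BNO}, whose bound for sums was tightened in~\cite{CSS}. Distributed noise generation goes back to~\cite{DKMMN}. The general information-theoretic emulations of a curator that we know of assume an honest majority, as in~\cite{BGW,CCD} and in the shuffle model~\cite{BHNS}, or protect against the analyzer alone~\cite{BEGI}. Against a dishonest majority there are protocols for particular tasks, such as sums and common elements~\cite{BHNS}, and noisy products~\cite{HC}. For parities, the best previous bound we know of is $O(d2^{d/2})$ parties~\cite{NY}. Halevi et al.~\cite{HIKR} study a different relaxation of SFE, in which a majority may learn the residual function. The two-party lower bounds of~\cite{MMPRTV} show that one cannot in general match the accuracy of a curator who uses all $n$ records, so some overhead in the sample size is necessary.

Exponential lower bounds for parities are known for one-round robust shuffle protocols~\cite{CU,NY} and non-interactive multi-server protocols~\cite{CY}. Section~\ref{sec:lower} adapts the hybrid and padding arguments of~\cite{CU,NY} to cuts in an interactive protocol.

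Our construction uses several known ingredients: non-interactive secure computation~\cite{NIMPC}, multiplication triples~\cite{Bea}, multiplication of replicated shares~\cite{Mau}, and the random-sum protocol for conjunctions (see~\cite{HIKR}). Passing a table through several groups, one of which is honest, is familiar from oblivious shuffling~\cite{LWZ}. A hidden choice of the protected side has a computational analogue in dual-mode encryption~\cite{PVW}. Lemma~\ref{lem:release} is a form of the target-charging technique~\cite{CL}, and our random tolerances follow the random radii of~\cite{LS}. Section~\ref{sec:emulate} uses Yatracos sets~\cite{Yat} and a lemma close to known results on perfect generalization~\cite{BGH,GKK}.

\subsection{Organization}

Section~\ref{sec:prelim} collects definitions and tools, and Section~\ref{sec:examples} motivates the construction. Section~\ref{sec:test} builds the threshold test. Section~\ref{sec:queries} uses it to answer counting queries, and Section~\ref{sec:emulate} derives Theorem~\ref{thm:main}. Section~\ref{sec:lower} proves the lower bounds.

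\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} The restriction of a vector $\by$ to a set $A\subseteq[n]$ is $\by_A$, and $|\bz|$ is the number of ones in a bit vector $\bz$. Statistical distance is $\SD(\mu,\nu)=\frac12\|\mu-\nu\|_1$. A \emph{counting query} is a function $\phi:D\to[0,1]$, and $\phi(P)=\E_{x\sim P}\,\phi(x)$. We write $P_A$ for the empirical distribution of $\bx_A$. Throughout, $t<n$.

\subsection{Differential Privacy}

\begin{definition}[\cite{DMNS,DKMMN}]
A randomized function $M$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[M(\bx)\in A]\le e^\eps\Pr[M(\bx')\in A]+\delta$ for all events $A$ and all $\bx,\bx'$ that differ in one entry.
\end{definition}

\begin{definition}[\cite{BNO}]
The \emph{view} of a coalition consists of its inputs, its coins, and the messages it receives. A protocol is \emph{$(t,\eps,\delta)$-differentially private} if the view of every coalition $T$ with $|T|\le t$ satisfies the above inequality whenever $\bx,\bx'$ differ in one entry outside $T$.
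\end{definition}

It suffices to treat coalitions of size exactly $t$, since a smaller one can be enlarged while avoiding the differing entry.

\begin{lemma}[cf.~\cite{CL}]\label{lem:release}
Consider a process that publishes some input-independent coins and then the outputs of finitely many adaptively chosen $(\eps_0,0)$-differentially private functions with finite ranges, where $\eps_0\le1/2$. Suppose that on every input, with probability at least $1-\delta'$, at most $N$ outputs differ from a special symbol $\bot$. Then the process is $(17N\eps_0,\ \delta'+e^{-N})$-differentially private.
\end{lemma}

\begin{proof}
Fix neighboring $\bx,\bx'$. Let $p_j,p_j'$ be the respective probabilities, given the past, that output $j$ is not $\bot$. Such an output adds at most $\eps_0$ to the log-likelihood ratio. An output $\bot$ adds $\ln\frac{1-p_j}{1-p_j'}\le4\eps_0p_j$. For $p_j\ge1/4$ this follows from privacy. For $p_j<1/4$ it follows from $p_j'\le1/2$ and $p_j'-p_j\le2\eps_0p_j$.

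Let $X$ count the outputs other than $\bot$ on input $\bx$. Since $1-p+p/e\le e^{-p/2}$, we have $\E\exp(\frac12\sum_jp_j-X)\le1$. Hence $\Pr[X\le N,\ \sum_jp_j>4N]\le e^{-N}$. Outside an event of probability $\delta'+e^{-N}$, the log-likelihood ratio is therefore at most $\eps_0(N+16N)$.
\end{proof}

An \emph{$\eta$-update} of a distribution $Q$, with query $\phi$ and sign $\pm$, multiplies $Q(x)$ by $e^{\pm\eta\phi(x)}$ and normalizes. Call it \emph{valid for $P$} if $\pm(\phi(P)-\phi(Q))\ge\eta$.

\begin{lemma}[cf.~\cite{HR}]\label{lem:mw}
A sequence of $\eta$-updates that starts at the uniform distribution and is valid for $P$ has length at most $2\ln|D|/\eta^2$.
\end{lemma}

\begin{proof}
The divergence $\mathrm{KL}(P\|Q)$ starts at most at $\ln|D|$ and is nonnegative. By Hoeffding's lemma, each update lowers it by $\pm\eta\phi(P)-\ln\E_Qe^{\pm\eta\phi}\ge\eta^2-\eta^2/8$.
\end{proof}

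\subsection{Secure Computation -- Basic Tools}

Sums over a finite field can be computed securely against any coalition. Each party splits its summand into $n$ random additive shares, one per party, and each party announces the total of the shares it holds. The view of a coalition can be sampled exactly from its own summands and the sum. We also use two published results.

\begin{fact}[\cite{BGW}]\label{fact:bgw}
Every finite randomized functionality among $h$ honest-but-curious parties, with a separate output for each party, can be computed with perfect security against coalitions of fewer than $h/2$ parties.
\end{fact}

Let $\sigma$ be a function of inputs $(y_i)_{i\in H}$, and let $G$ be a set of parties. The \emph{residual function} of $\sigma$ is $\sigma(\by_{H\cap G},\cdot)$. It fixes the inputs in $G$ and lets those in $H\setminus G$ range over all values.

\begin{fact}[Non-interactive secure computation~\cite{NIMPC}]\label{fact:nimpc}
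For every Boolean function $\sigma$ of finite inputs $(y_i)_{i\in H}$ there are correlated random strings $(\omega_i)_{i\in H}$, encodings $u_i=\operatorname{Enc}_i(y_i,\omega_i)$ of fixed lengths, and a decoder such that always $\Dec((u_i)_{i\in H})=\sigma(\by_H)$. For every $G$, the joint distribution of $(u_i)_{i\in H\cap G}$ and $(\omega_i)_{i\in H\setminus G}$ depends on the inputs only through the residual function.
\end{fact}

\section{Motivating Examples}\label{sec:examples}

This section is informal and is not used in the proofs. Take $t=n/2$, and let $G$ be the honest half.

\subsection{Testing Equality with a Pattern}

Each party holds a bit $c_i$, and we want to know whether $\bc$ equals a public pattern $\bz$. Every party that disagrees with $\bz$ contributes a random field element, and the sum $v$ is opened. A threshold test is obtained by trying all patterns above the threshold. Unfortunately, the coalition learns whether $\bc_G=\bz_G$, and after many patterns it knows $\bc_G$.

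The leak disappears if we open $v\mu$ for a secret random $\mu$. This requires a secure multiplication, which cannot protect both sides of a balanced cut. It can, however, protect one side of every cut, and that side can be chosen separately for each cut~\cite{Mau}.

\subsection{Choosing the Side to Protect}

Suppose each half $H$ came with an upper bound $U_H$ on $|\bc_H|$. If $|\bz_H|>U_H$, then $H$ needs no protection on pattern $\bz$, because it is already known to disagree with $\bz$. If the two bounds of a cut sum to less than $|\bz|$, at least one side is in this position, and we can protect the other. A failed test then reveals only the bounds.

The bounds depend on the inputs, and publishing them for all halves would give away the data. So the choice for a cut must take effect while being invisible to coalitions that lie across that cut. We arrange this next.

\section{A Threshold Test without an Honest Majority}\label{sec:test}

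Let $h=n-t$, so that $n=2h+w$. In this section we assume $0\le w<h/2$. A \emph{team} is any set of $h$ parties, and its \emph{leader} is its smallest member. In the analysis we fix a coalition $T$ of size $t$ and let $G=[n]\setminus T$ be the honest team. Residual functions are always taken with respect to $G$. A team $H$ is \emph{near} $G$ if $|H\setminus G|\le w$.

\subsection{Multiplication Triples with a Hidden Dealer}

Let $\F$ be a field of size $q$. A \emph{triple} consists of a left half $(a,a')$ and a right half $(b,b')$ with $ab=a'+b'$. In a uniformly random triple, $a$ is uniform given the right half, and $b$ is uniform given the left half. To \emph{refresh} a triple with $\xi_1,\xi_2,\xi_3\in\F$, replace its halves by
\[
(a+\xi_1,\ a'+a\xi_2+\xi_3)\qquad\text{and}\qquad(b+\xi_2,\ b'+\xi_1b+\xi_1\xi_2-\xi_3).
\]
Each new half is computed without the other half. If the $\xi$'s are uniform, the result is a uniform triple independent of the old one.

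A \emph{duel} is run by an ordered pair $(H,H')$ of disjoint teams. It is specified by a Boolean function $\sigma$ of the inputs $\by_H$. We say that $H$ \emph{wins} if $\sigma(\by_H)=1$, and that $H'$ wins otherwise. Take the encoding of Fact~\ref{fact:nimpc}. Place each $u_i$ in its own block of coordinates, so that the tuple of encodings is $u=\sum_{i\in H}u_i$ in a group $\Gamma=\mathbb Z_2^\ell$. Extend $\Dec$ arbitrarily to a Boolean function on $\Gamma$.

\begin{enumerate}
\item The members of $H$ generate the strings $\omega_i$ by Fact~\ref{fact:bgw}. Each $i\in H$ computes $u_i$.
\item Each $i\in H$ splits $u_i$ into random additive shares $u_{i,e}$, one for each pair $e\in H\times H'$, and sends $u_{i,e}$ to both members of $e$. They compute $u_e=\sum_iu_{i,e}$.
\item The two leaders create a table of independent uniform triples, indexed by $g\in\Gamma$. If $\Dec(g)=1$, the leader of $H$ samples entry $g$ and sends its right half to the leader of $H'$. Otherwise the leader of $H'$ samples it and sends its left half to the leader of $H$.
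\item The pairs $e=(p,p')\in H\times H'$ act in a fixed order. The left halves of the current table are forwarded to $p$, and the right halves to $p'$. Party $p$ samples independent refresh values for all entries and sends them to $p'$. The new entry $g$ is the refreshed old entry $g+u_e$.
\item Entry $0$ of the last table is the output triple. Its left half is sent to the leader of $H$ and its right half to the leader of $H'$.
\end{enumerate}

\begin{lemma}\label{lem:duel}
Let $V$ be the view of $T$ in a duel, and let $Z=(a,a';b,b')$ be the output triple.
\begin{enumerate}
\item[(a)] If $G\cap H'\neq\emptyset$, the distribution of $(V,Z)$ depends only on $\by_T$. If $G\cap H'=\emptyset$, then $H$ is near $G$, and this distribution depends only on $\by_T$ and the residual function of $\sigma$.
\item[(b)] If $G=H$ and $H$ wins, then $a$ is uniform given $V$. If $G=H'$ and $H'$ wins, then $b$ is uniform given $V$.
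\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $G\cap H=\emptyset$, all inputs of the duel belong to $T$. Suppose that $G$ meets both teams, and fix a pair $e^*$ with both members in $G$. The generation of the $\omega_i$ uses no inputs. The shares $u_{i,e}$ with $i\in G$ and $e\ne e^*$ are uniform and independent of everything before them. So $\by_G$ affects the rest of the execution only through $u_{e^*}$, which $T$ does not receive and which is used only when $e^*$ shifts the table. The refresh values of $e^*$ are not in $V$, and they make the table leaving $e^*$ uniform and independent of all that preceded it. Hence $(V,Z)$ does not depend on $\by_G$.

Now suppose $G\cap H'=\emptyset$. Then $|G\cup H|\le n-h=h+w$, so $|H\setminus G|\le w<h/2$. By Fact~\ref{fact:bgw}, the view of $T$ in Step~1 can be simulated from $(\omega_i)_{i\in H\setminus G}$, jointly with all the $\omega_i$. By Fact~\ref{fact:nimpc}, the joint distribution of this view and all the $u_i$ is determined by $\by_T$ and the residual function. The later steps use only the $u_i$ and fresh coins.

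(b) The shifts add up to $u$. So $Z$ descends from entry $u$ of the first table, which was sampled by the winner's leader because $\Dec(u)=\sigma(\by_H)$. Suppose $G=H$ wins. Condition on $u$ and on all coins except those used to sample this entry. Left halves are forwarded only inside $H$, so $V$ is now a function of the right half of the entry. Given that half, the first coordinate of the left half is uniform, and refreshing adds fixed values to it. The case $G=H'$ is symmetric.
\end{proof}

\subsection{Testing Equality}

Let each party's input $y_i$ include a designated bit $c_i$, and let $\bz\in\{0,1\}^n$ be public. Assume that an independent duel has been run for every ordered pair of disjoint teams.

\begin{enumerate}
\item Party $i$ sets $v_i=0$ if $c_i=z_i$, and otherwise picks $v_i\in\F$ uniformly. It splits $v_i$ into random additive shares $v_{i,H}$, one per team, and sends $v_{i,H}$ to all members of $H$. They compute $v_H=\sum_iv_{i,H}$. The leader of each team $H$ sends a uniform $\mu_H\in\F$ to its team.
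\item Each ordered pair of teams $(H,H')$, including $H=H'$, handles the product $v_H\mu_{H'}$. If the teams intersect, their smallest common member computes it. Otherwise the leaders use the triple of the duel $(H,H')$. They exchange $v_H-a$ and $\mu_{H'}-b$, and keep the values
\[
a'+a(\mu_{H'}-b)\qquad\text{and}\qquad b'+(v_H-a)\mu_{H'},
\]
whose sum is $v_H\mu_{H'}$.
\item The parties securely sum all values computed in Step~2. The result is $v\mu$, where $v=\sum_iv_i$ and $\mu=\sum_H\mu_H$. They declare a match if it is $0$.
\end{enumerate}

If $\bc=\bz$, a match is always declared. Otherwise it is declared with probability at most $2/q$.

In the \emph{dummy execution}, the duels are unchanged but every $i\in G$ picks $v_i$ uniformly, whatever its bit is.

\begin{lemma}\label{lem:eq}
Suppose that $\bc\ne\bz$, and that either $\bc_G\ne\bz_G$ or $G$ wins all its duels. Then the views of $T$ in the real and dummy executions, including the duels, are within statistical distance $2/q$.
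\end{lemma}

\begin{proof}
For $i\in G$, the shares $v_{i,H}$ with $H\ne G$ are uniform and independent of $v_i$. The shares $v_{i,G}$ stay inside $G$ and are used only through $v_G$. So the view depends on $(v_i)_{i\in G}$ only through $\bar v=\sum_{i\in G}v_i$. If $\bc_G\ne\bz_G$, then $\bar v$ is uniform in both executions, and we are done.

Suppose that $G$ wins all its duels. Before Step~3, the values $v_G$ and $\mu_G$ leave $G$ only in messages $v_G-a$ and $\mu_G-b$, each using a different duel. By Lemma~\ref{lem:duel}(b) these messages are uniform and independent. Hence the view before Step~3 has the same distribution for every fixed value of $(\bar v,\mu_G)$. The view in Step~3 can be sampled from the earlier view and $v\mu$. Given the earlier view and $v$, the value $\mu$ is uniform, so $v\mu$ is uniform unless $v=0$. Since $\bc\neq\bz$, we have $\Pr[v=0]=1/q$ in both executions. Both views are thus within $1/q$ of the view obtained by using an independent uniform value as the sum.
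\end{proof}

\subsection{Completing the Test}

The test has a public threshold $\theta$. For each team $H$ it also has a public function $U_H$ of $\by_H$ that satisfies $U_H(\by_H)\ge|\bc_H|$ on all inputs. For every $\bz\in\{0,1\}^n$ with $|\bz|>\theta$, the parties do the following.
\begin{enumerate}
\item They run fresh duels, in which $H$ wins the duel $(H,H')$ if and only if $|\bz_H|\le U_H(\by_H)$.
\item They run the equality test with $\bz$.
\end{enumerate}
The output is $1$ if some match is declared. We call the test \emph{silent} if
\begin{equation}\label{eq:silent}
U_G(\by_G)+U_{H'}(\by_{H'})+w\le\theta\qquad\text{for every team }H'\subseteq T.
\end{equation}

\begin{theorem}\label{thm:test}
The test decides whether $|\bc|>\theta$ with error probability at most $2^{n+1}/q$. The view of $T$ can be sampled, within statistical distance $2^{n+1}/q$, from
\begin{itemize}
\item $\by_T$ and the residual functions of $U_H$ for the teams $H$ near $G$, and
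\item the bits $\bc_G$, which are needed only if the test is not silent.
\end{itemize}
\end{theorem}

\begin{proof}
Correctness follows by a union bound over $\bz$. By Lemma~\ref{lem:duel}(a), the first item suffices to sample the pairs $(V,Z)$ of all duels exactly. If $\bc_G$ is given, the equality tests can then be run exactly.

If the test is silent, we run dummy executions instead. These need only $\by_T$ and the pairs $(V,Z)$. It remains to check the hypothesis of Lemma~\ref{lem:eq} for each $\bz$. Since $T$ contains a team, \eqref{eq:silent} gives $|\bc|\le\theta<|\bz|$, so $\bc\ne\bz$. If $|\bz_G|>U_G$, then $\bc_G\ne\bz_G$. Otherwise $G$ wins every duel $(G,H')$. It also wins every duel $(H',G)$, because
\[
|\bz_{H'}|\ \ge\ |\bz|-|\bz_G|-w\ >\ \theta-U_G-w\ \ge\ U_{H'} .
\]
Summing the error $2/q$ over all patterns completes the proof.
\end{proof}

\section{Answering Exponentially Many Counting Queries}\label{sec:queries}

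Fix an integer $B\ge256$ and a family $\cF$ of counting queries on $D$. Assume
\begin{equation}\label{eq:assume}
|D|\le e^B,\qquad|\cF|\le e^B,\qquad n\ge B^{45},\qquad 2t-n\le n/B^{37}.
\end{equation}
By raising $t$ to $\lceil n/2\rceil$ if necessary, we may assume $w\ge0$. Then $h\ge n/3$ and $w<h/2$. Set
\[
r_0=B^{-2},\quad r=B^{-5},\quad\beta=B^{-16},\quad\kappa=B^{-20},\quad R=B^{12},\quad L=2B^{14}.
\]
Note that $w/(\beta h)\le\kappa$. Add to $\cF$ the complement $1-\phi$ of each query, and let $\phi_1,\dots,\phi_K$ consist of $R+1$ passes over the enlarged family. Then $KL\le8B^{26}e^B\le e^{2B}$. Choose $q\ge K2^{n+2}e^{B^2}$.

\paragraph{Main steps of the proof.} Section~\ref{sec:protocol} gives the protocol. Section~\ref{sec:ideal} shows that a coalition's view can be sampled from the honest parties' noisy answers to certain queries. Section~\ref{sec:count} shows that there are few such queries.

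\subsection{The Protocol}\label{sec:protocol}

Let $\Tol(\lambda)$ be the distribution of $\max\{\lambda,\ 2\lambda-\lambda X/B^2\}$, where $X$ is exponential with mean $1$. We call such a value a \emph{tolerance}. It lies in $[\lambda,2\lambda]$. Tolerances are only compared with finitely many numbers, so they can be communicated with finitely many bits.

\paragraph{Noisy answers.} For each $j\le K$, party $i$ privately samples an independent bit $y_{i,j}$ that is $1$ with probability $\frac12+\beta\phi_j(x_i)$. For a set $A$ of parties let
\[
s_{A,j}=\frac1\beta\Big(\frac1{|A|}\sum_{i\in A}y_{i,j}-\frac12\Big).
\]
For each fixed $A$ with $|A|\ge h$, Hoeffding's inequality gives
\begin{equation}\label{eq:noise}
\Pr\big[\exists j:\ |s_{A,j}-\phi_j(P_A)|>r/4\big]\le2Ke^{-h\beta^2r^2/8}\le2Ke^{-B^2}.
\end{equation}

\paragraph{The upper estimates.} A \emph{history} $\pi$ is a list of pairs (index, sign) with increasing indices. It determines a distribution $Q_\pi$, obtained from the uniform one by the corresponding $(r/2)$-updates. For every history $\pi$ and index $j$ there is an independent public tolerance $\rho_{\pi,j}\sim\Tol(r)$.

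The \emph{tracker} is the following procedure. It reads numbers $s_1,s_2,\dots$, starting with the empty history. At step $j$, with current history $\pi$:
\begin{itemize}
\item If $|s_j-\phi_j(Q_\pi)|>\rho_{\pi,j}$, it outputs $\hat s_j=s_j$ and appends $(j,\operatorname{sign}(s_j-\phi_j(Q_\pi)))$ to $\pi$.
\item Otherwise it outputs $\hat s_j=\phi_j(Q_\pi)+2r$.
\end{itemize}
In both cases $s_j\le\hat s_j\le s_j+4r$. For a team $H$, define $U_{H,j}=h(\frac12+\beta\hat s_j)$, where the tracker reads $s_{H,1},\dots,s_{H,j}$. This is a public function of the first $j$ bits of the members of $H$. For all values of these bits,
\begin{equation}\label{eq:U}
\sum_{i\in H}y_{i,j}\ \le\ U_{H,j}\ \le\ \sum_{i\in H}y_{i,j}+4r\beta h .
\end{equation}

\paragraph{The main loop.}
\begin{enumerate}
\item Party $1$ samples and publishes all $\rho_{\pi,j}$, as well as independent $\tau_1,\dots,\tau_K\sim\Tol(r_0)$. The public distribution $Q$ starts out uniform.
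\item For $j=1,\dots,K$, the parties run the test of Theorem~\ref{thm:test} with inputs $(y_{i,1},\dots,y_{i,j})$, bits $c_i=y_{i,j}$, functions $U_{H,j}$, and threshold
\[
\theta_j=n\big(\tfrac12+\beta(\phi_j(Q)+\tau_j)\big).
\]
This tests whether $s_{[n],j}>\phi_j(Q)+\tau_j$. If the answer is $1$, they apply to $Q$ an $(r_0/2)$-update with query $\phi_j$ and sign $+$.
\item They output the value of $Q$ during the first pass with no update, or the uniform distribution if there is no such pass.
\end{enumerate}

\begin{lemma}\label{lem:acc}
With probability at least $1-e^{-B}$, the output $Q$ satisfies $|\phi(Q)-\phi(P_\bx)|\le1/B$ for all $\phi\in\cF$.
\end{lemma}

\begin{proof}
Except with probability $(2K+1)e^{-B^2}\le e^{-B}$, all tests are correct and every $s_{[n],j}$ is within $r/4$ of $\phi_j(P_\bx)$. Every update is then valid for $P_\bx$. By Lemma~\ref{lem:mw} there are at most $8B^5\le R$ updates, so some pass has none. In that pass, $\phi(P_\bx)-\phi(Q)\le2r_0+r/4\le1/B$ for every query and its complement.
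\end{proof}

\subsection{What a Coalition Learns}\label{sec:ideal}

A \emph{trial} of width $\gamma$ compares a tolerance $\rho$ with a number $\Delta$. It is a \emph{hit} if $\rho<\Delta+\gamma$. A hit is \emph{firm} if $\rho<\Delta-\gamma$, and \emph{soft} otherwise.

Fix $T$ and $\bx_T$. We define a \emph{release process}, which is used only in the analysis. It first publishes all tolerances and all noisy bits of $T$, with the coins that produced them. It maintains a distribution $Q$, initially uniform, and a set of \emph{live} histories, initially just the empty one. At step $j$ it samples the bits $(y_{i,j})_{i\in G}$ and performs these trials.
\begin{itemize}
\item The \emph{main trial} compares $\tau_j$ with $\Delta=s_{[n],j}-\phi_j(Q)$, with width $5r$. If $\tau_j<\Delta$, then $Q$ is updated as in the protocol.
\item For each history $\pi$ that is live at the start of the step, a \emph{history trial} compares $\rho_{\pi,j}$ with $\Delta_\pi=|s_{G,j}-\phi_j(Q_\pi)|$, with width $\kappa$. On a hit, the \emph{child} obtained by appending $(j,\operatorname{sign}(s_{G,j}-\phi_j(Q_\pi)))$ to $\pi$ becomes live. On a firm hit, $\pi$ also ceases to be live.
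\end{itemize}
If any trial is a hit, the process \emph{releases} the bits $(y_{i,j})_{i\in G}$. Otherwise it outputs $\bot$. Its state changes only on a release, so the state is a function of what it has published.

\begin{lemma}\label{lem:sim}
There is a randomized map, not depending on $\bx_G$, that turns the output of the release process into a distribution within statistical distance $e^{-B^2}$ of the view of $T$.
\end{lemma}

\begin{proof}
Modify the protocol so that $Q$ is updated according to the correct answers of the tests. This changes the view by at most $K2^{n+1}/q$. Now fix all tolerances and noisy bits. Then $Q$ evolves as in the release process, and the $K$ tests are independent. We show that the output of the process determines the data required by Theorem~\ref{thm:test} for every test. The total error is then at most $K2^{n+2}/q\le e^{-B^2}$.

Suppose that test $j$ is not silent. By~\eqref{eq:U}, for some team $H'\subseteq T$,
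\[
\theta_j<U_{G,j}+U_{H',j}+w\le\sum_{i=1}^ny_{i,j}+4r\beta n+w .
\]
Hence $\phi_j(Q)+\tau_j<s_{[n],j}+5r$. The main trial is a hit, and the bits of $G$ are released.

For the residual functions, let $H$ be near $G$, and give the members of $H\setminus G$ arbitrary bits. The resulting input $s'_1,s'_2,\dots$ to the tracker satisfies $|s'_l-s_{G,l}|\le w/(\beta h)\le\kappa$ for all $l$. We claim that the tracker's history is always live, and that it changes only at released steps. Suppose that its history $\pi$ is live before step $l$.
\begin{itemize}
\item If the tracker updates, then $\rho_{\pi,l}<|s'_l-\phi_l(Q_\pi)|\le\Delta_\pi+\kappa$, so the trial is a hit. Since $\rho_{\pi,l}\ge r>\kappa$, the tracker and the process use the same sign. The new history is therefore live.
\item If it does not update, then $\rho_{\pi,l}\ge\Delta_\pi-\kappa$. There is no firm hit, and $\pi$ stays live.
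\end{itemize}
This proves the claim. We can therefore run the tracker using only the released bits. At a released step we compute $s'_l$. At any other step we know that there is no update and that the output is $\phi_l(Q_\pi)+2r$. This evaluates the residual function of $U_{H,j}$ at any point.
\end{proof}

\subsection{Bounding the Number of Releases}\label{sec:count}

\begin{lemma}\label{lem:trials}
Consider at most $N$ trials of width $\gamma$, each with a fresh tolerance from $\Tol(\lambda)$ and a number $\Delta$ determined by the past. Let $p=2\gamma B^2/\lambda$ and let $1\le A\le L$ be an integer. The probability that at least $A$ of the first $L$ hits are soft is at most $Ne^{-B^2}+(eLp/A)^A$.
\end{lemma}

\begin{proof}
Replace each tolerance by its untruncated version $\rho=2\lambda-\lambda X/B^2$. This changes the experiment with probability at most $Ne^{-B^2}$. Now $\Pr[\rho<u]=\min\{1,e^{-B^2(2\lambda-u)/\lambda}\}$. So, given the past, the probability of a firm hit is at least $e^{-p}$ times the probability of a hit. Each successive hit is thus soft with conditional probability at most $p$. Any specified $A$ of the first $L$ hits occur and are all soft with probability at most $p^A$. Finally, $\binom LA\le(eL/A)^A$.
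\end{proof}

\begin{lemma}\label{lem:few}
On every input, the process makes at most $2L$ releases with probability at least $1-e^{-2B}$.
\end{lemma}

\begin{proof}
By~\eqref{eq:noise}, except with probability $4Ke^{-B^2}$, all $s_{G,j}$ and $s_{[n],j}$ are within $r/4$ of their means. Fix such noisy bits. The tolerances remain independent.

\emph{Main trials.} Every firm hit causes an update of $Q$, and there are at most $R$ updates, as in Lemma~\ref{lem:acc}. So if there are $L$ hits, at least $L/2$ of the first $L$ are soft. Apply Lemma~\ref{lem:trials} with $p=10/B$. This event has probability at most $Ke^{-B^2}+(20e/B)^{L/2}\le(K+1)e^{-B^2}$.

\emph{History trials.} Order these by step, and in a fixed way within a step. A hit implies $\Delta_\pi>r-\kappa\ge3r/4$, so the update that defines the child is valid for $P_G$. By Lemma~\ref{lem:mw}, the histories created form a tree of depth at most $8B^{11}\le R$.

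Suppose that there are $L$ hits. The first $L$ of them create a tree with $L$ non-root nodes, and they occur within the first $KL$ trials. Let $A'$ of them be soft. Each node has at most one child created by a firm hit. Deleting the edges of soft hits therefore leaves $A'+1$ downward paths, each with at most $R$ non-root nodes. Hence $A'\ge L/R-1\ge B^2$. Apply Lemma~\ref{lem:trials} with $A=B^2$ and $p=2B^{-13}$. This event has probability at most $KLe^{-B^2}+(4e/B)^{B^2}\le(KL+1)e^{-B^2}$.

Every release requires a hit, and the failure probabilities sum to at most $8e^{2B-B^2}\le e^{-2B}$.
\end{proof}

\begin{theorem}\label{thm:queries}
Let $B\ge256$ be an integer and assume~\eqref{eq:assume}. There is a $(t,1/B,e^{-B})$-differentially private protocol that, on every input $\bx$ and with probability at least $1-e^{-B}$, outputs a distribution $Q$ with $|\phi(Q)-\phi(P_\bx)|\le1/B$ for all $\phi\in\cF$.
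\end{theorem}

\begin{proof}
Accuracy is Lemma~\ref{lem:acc}. Each output of the release process is a function of the earlier outputs and of the fresh bits $(y_{i,j})_{i\in G}$. These bits are $(3\beta,0)$-differentially private, since $1/(1-2\beta)\le e^{3\beta}$. Apply Lemmas~\ref{lem:release} and~\ref{lem:few} with $N=2L$. As $17\cdot2L\cdot3\beta=204/B^2\le1/B$, the process is $(1/B,\ e^{-2B}+e^{-2L})$-differentially private in $\bx_G$. By Lemma~\ref{lem:sim}, the same holds for the view of $T$ after adding $(1+e)e^{-B^2}$ to the second parameter. The total is at most $e^{-B}$.
\end{proof}

\section{From Counting Queries to Arbitrary Analyses}\label{sec:emulate}

Let $M:D^m\to O$ be $(1,\delta_0)$-differentially private, and let $N>m$. For $\bz\in D^N$, let $\nu_\bz$ be the output distribution of $M$ on $m$ entries of $\bz$ drawn in order without replacement. We first show that these distributions approximate every $M(P)$.

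\begin{lemma}\label{lem:net}
For every $P$ there is $\bz\in D^N$ with $\SD(\nu_\bz,M(P))\le4m/\sqrt N+2\sqrt{m\delta_0}$.
\end{lemma}

\begin{proof}
Fix $\bz$ and $i\in[N]$, and let $p=m/N$. Write $\nu_\bz=(1-p)\nu^0+p\nu^1$, where $\nu^0$ is conditioned on not drawing index $i$ and $\nu^1$ on drawing it. Note that $\nu^0$ does not depend on $z_i$. Replacing index $i$ by a random undrawn index couples the two samples so that they differ in one entry. Hence $\nu^1(A)\le e\,\nu^0(A)+\delta_0$ for all events $A$.

Let $\tilde\nu=(1-p)\nu^0+p\min\{\nu^1,e\,\nu^0\}$. Then $|\tilde\nu-\nu^0|\le2p\nu^0$ pointwise, and $\nu_\bz-\tilde\nu$ is nonnegative with total mass at most $p\delta_0$. Therefore
\[
\|\sqrt{\nu_\bz}-\sqrt{\nu^0}\|_2^2\le2\|\sqrt{\nu_\bz}-\sqrt{\tilde\nu}\|_2^2+2\|\sqrt{\tilde\nu}-\sqrt{\nu^0}\|_2^2\le2p\delta_0+8p^2 .
\]

Now draw $\bz,\bz'\sim P^N$ independently. The Efron--Stein inequality states that $\operatorname{Var}f\le\sum_i\E(f-f_i)^2$ whenever $f_i$ does not depend on the $i$th variable. Apply it to $f=\sqrt{\nu_\bz(o)}$ and sum over $o\in O$. This gives
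\[
\E\|\sqrt{\nu_\bz}-\sqrt{\nu_{\bz'}}\|_2^2=2\sum_o\operatorname{Var}\sqrt{\nu_\bz(o)}\le4m\delta_0+16m^2/N .
\]
We have $\E\nu_{\bz'}=M(P)$, and $\SD(\nu,\nu')\le\|\sqrt\nu-\sqrt{\nu'}\|_2$ for all distributions. By convexity, the claimed bound holds in expectation over $\bz$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N=\lceil(40m/\alpha)^2\rceil$, so the bound of Lemma~\ref{lem:net} is at most $\eta=\alpha/10+2\sqrt{m\delta_0}$. For $\bz,\bz'\in D^N$ let $A_{\bz,\bz'}=\{o:\nu_\bz(o)>\nu_{\bz'}(o)\}$. Let $\cF$ consist of the queries
\[
x\ \mapsto\ \Pr\big[M(u_1,\dots,u_{l-1},x,u_{l+1},\dots,u_m)\in A_{\bz,\bz'}\big]
\]
for all $\bz,\bz'$, all $l\in[m]$, and all values of the other arguments. Then $|\cF|\le m|D|^{2N+m}$. For a large enough $C$, the conditions of Theorem~\ref{thm:queries} hold and $B\ge\max\{4m/\alpha,\,1/\eps,\,\ln(1/\delta)\}$. The parties run that protocol and obtain $Q$. Party $1$ then announces a sample from $M(Q)$. This last step uses no inputs, so privacy is preserved.

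Suppose that $Q$ is accurate on $\cF$. Choose $\bz$ for $P_\bx$ and $\bz'$ for $Q$ by Lemma~\ref{lem:net}, and let $A=A_{\bz,\bz'}$. Switch the $m$ samples from $P_\bx$ to $Q$ one at a time. Each switch changes the probability of $A$ by an average of terms $\phi(P_\bx)-\phi(Q)$ with $\phi\in\cF$, and so by at most $1/B$. Thus
\[
\SD(M(P_\bx),M(Q))\le\nu_\bz(A)-\nu_{\bz'}(A)+2\eta\le m/B+4\eta .
\]
Adding the failure probability $e^{-B}\le\alpha/4$ gives a distance of at most $0.9\alpha+8\sqrt{m\delta_0}$. If $\bx\sim P^n$, then $m$ draws from $P_\bx$ are independent samples from $P$ unless an index repeats. That has probability at most $m^2/n\le\alpha/10$.
\end{proof}

\section{Lower Bounds for Larger Coalitions and for SFE}\label{sec:lower}

In this section $D=\{0,1\}^d\times\{0,1\}$, and we may assume $d\ge5$ and $n\ge2$. A procedure \emph{learns parities with error $\alpha$} if the following holds for every $s\in\{0,1\}^d$ and every distribution of $z\in\{0,1\}^d$. Given $n$ independent records $(z,\langle s,z\rangle\bmod2)$, it outputs with probability at least $1/2$ a hypothesis with error at most $\alpha$.

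Let $P_s$ be the distribution of such a record when $z$ is uniform, and let $P_*$ be uniform on $D$. Expectations over $s$ are uniform. Put $\eta=e\,2^{-d/2}+\delta$.

\subsection{Basic Observations}

We use the product structure of transcripts (see~\cite{BNO}). Split the parties into two sides whose inputs are independent, with distributions $\mu$ and $\nu$. The event that the messages crossing the cut equal $\tau$ is the intersection of two events, each determined by the inputs and coins of one side. Its probability therefore has the form $f_\mu(\tau)g_\nu(\tau)$. Given $\tau$, the distribution of the second side's view does not depend on $\mu$.

\begin{lemma}\label{lem:prod}
Let $\mu_{ab}$, for $a,b\in\{0,1\}$, be distributions with $\|\mu_{ab}-f_ag_b\|_1\le\xi$ for some nonnegative functions $f_0,f_1,g_0,g_1$. Then $\|\mu_{11}-\mu_{00}\|_1\le\|\mu_{10}-\mu_{00}\|_1+\|\mu_{01}-\mu_{00}\|_1+12\xi$.
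\end{lemma}

\begin{proof}
Pointwise, $(f_0g_0-f_1g_1)_+\le(f_0g_0-f_1g_0)_++(f_0g_0-f_0g_1)_+$. Sum this, and replace each product by $\mu_{ab}$ at a total cost of $6\xi$. Then use $\|\mu-\nu\|_1=2\sum(\mu-\nu)_+$.
\end{proof}

\begin{lemma}\label{lem:one}
If $\cR$ is a $(1,\delta)$-differentially private function of one record, then $\E_s\|\cR(P_s)-\cR(P_*)\|_1\le\eta$.
\end{lemma}

\begin{proof}
We have $P_s=(1+\chi_s)P_*$, where the functions $\chi_s(z,b)=(-1)^{\langle s,z\rangle+b}$ are orthonormal under $P_*$. Let $p_o=\Pr[\cR(P_*)=o]$ and $g_o(x)=\min\{\Pr[\cR(x)=o],\,e\,p_o\}$. By privacy, this truncation removes mass at most $\delta$ for each $x$. So the distance is at most $\delta+\sum_o|\E_{P_*}[\chi_sg_o]|$. By Bessel's inequality, $\E_s|\E_{P_*}[\chi_sg_o]|\le2^{-d/2}e\,p_o$.
\end{proof}

Let $\Out(S,P)$ be the output distribution when the parties in $S$ hold independent samples from $P$ and all others hold the record $\mathbf 0=(0^d,0)$.

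\begin{lemma}\label{lem:pad}
Suppose that a procedure learns parities with error $\alpha>0$, and $16\alpha n\le k\le n$. Then some $S$ with $|S|\le k$ satisfies $\E_s\|\Out(S,P_s)-\Out(S,P_*)\|_1\ge1/4$.
\end{lemma}

\begin{proof}
Put each party in $S$ independently with probability $4\alpha$. Give the parties in $S$ samples from $P_s$, and give the others $\mathbf 0$. This is a legal input distribution. So with probability at least $1/2$, the hypothesis errs on at most a quarter of $\{0,1\}^d$. By Markov's inequality, $\Pr[|S|>k]\le1/4$. Hence for some fixed $S$ with $|S|\le k$, this accuracy is reached with probability at least $1/4$, on average over $s$. By Parseval's identity, a hypothesis is that accurate for at most four values of $s$. Under $\Out(S,P_*)$ the corresponding probability is thus at most $4\cdot2^{-d}\le1/8$.
\end{proof}

Both proofs below use the following input distributions. Parties outside $S$ hold $\mathbf 0$. In $W_i$, the first $i$ members of $S$ sample from $P_s$ and the rest of $S$ from $P_*$. In $W_i'$, only the $i$th member samples from $P_s$, and the rest of $S$ from $P_*$.

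\subsection{Coalitions with a Large Margin}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
Take $S$ from Lemma~\ref{lem:pad} with $k=w$. Let $A_i$ consist of a fixed set of $h=n-t$ parties outside $S$ together with the first $i$ members of $S$. Both $A_i$ and its complement $\bar A_i$ are nonempty and have size at most $t$. Let $\Delta_i$ be the expected $\ell_1$ distance between the views of $\bar A_i$ under $W_i$ and under $W_0$. Clearly $\Delta_0=0$.

Let $\tau$ be the messages between $A_{i-1}$ and $\bar A_{i-1}$. Its distributions under $W_0,W_{i-1},W_i',W_i$ have the form required by Lemma~\ref{lem:prod}, with $\xi=0$. Since $\tau$ is determined by the view of $\bar A_{i-1}$, its expected distance between $W_{i-1}$ and $W_0$ is at most $\Delta_{i-1}$. It is also determined by the view of $A_{i-1}$, which is private in the $i$th member's record. So its expected distance between $W_i'$ and $W_0$ is at most $\eta$, by Lemma~\ref{lem:one}. Lemma~\ref{lem:prod} and the triangle inequality now bound its expected distance between $W_i$ and $W_i'$ by $\Delta_{i-1}+2\eta$.

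The distributions $W_i$ and $W_i'$ differ only inside $A_{i-1}$. Given $\tau$, the view of $\bar A_i\subseteq\bar A_{i-1}$ is therefore distributed identically under both, and the same bound holds for this view. By Lemma~\ref{lem:one} again, its expected distance between $W_i'$ and $W_0$ is at most $\eta$. Hence $\Delta_i\le\Delta_{i-1}+3\eta$. The view of $\bar A_{|S|}$ determines the output, so $3n\eta\ge1/4$.
\end{proof}

\subsection{SFE of Differentially Private Functions}

We use the definition of SFE from~\cite{BNO}, with a statistical error allowed. A protocol with a common output is \emph{$t$-secure for $\hat f$ with error $\zeta$} if there is a simulator $\operatorname{Sim}$ with the following property. For all $|T|\le t$ and all $\bx$, the view of $T$ and the output are jointly within statistical distance $\zeta$ of $(\operatorname{Sim}(T,\bx_T,o),o)$, where $o\sim\hat f(\bx)$.

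\begin{proof}[Proof of Theorem~\ref{thm:sfe}]
Take $S$ from Lemma~\ref{lem:pad}, applied to $\hat f$ with $k=n/2$. Fix $i\le|S|$. Let $A$ consist of the $i$th member of $S$ and $\lfloor n/2\rfloor-1$ parties outside $S$, which hold $\mathbf 0$. Both $A$ and $\bar A$ have size at most $t$. Write $x$ for the record of the $i$th member and $\bx'$ for the inputs of $\bar A$. Let $\tau$ be the messages crossing the cut, together with the output, which we regard as one more such message. Then $\Pr[\tau\mid x,\bx']=f_{\bx'}(\tau)g_x(\tau)$.

By security against $\bar A$ and privacy of $\hat f$, the variable $\tau$ is $(1,\delta+(1+e)\zeta)$-differentially private in $x$. Let $\psi(\tau,x)=\min\{e,\ g_x(\tau)/g_{\mathbf 0}(\tau)\}$, with value $0$ if $g_{\mathbf 0}(\tau)=0$. Then
\[
\sum_\tau\big|\Pr[\tau\mid x,\bx']-\Pr[\tau\mid\mathbf 0,\bx']\,\psi(\tau,x)\big|\le\delta+(1+e)\zeta .
\]
When $x=\mathbf 0$, all inputs of $A$ are $\mathbf 0$. By security against $A$, we can then sample $\tau$ within distance $\zeta$ by drawing $o\sim\hat f(\mathbf 0,\bx')$ and applying a simulator that does not depend on $\bx'$. Let $\bar\psi(o,x)$ be the expectation of $\psi(\tau,x)$ under this simulator. Since $0\le\psi\le e$, we get
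\[
\sum_o\big|\Pr[\hat f(x,\bx')=o]-\Pr[\hat f(\mathbf 0,\bx')=o]\,\bar\psi(o,x)\big|=O(\delta+\zeta).
\]

Now average over $x$ and $\bx'$. The output distributions under $W_0,W_{i-1},W_i',W_i$ satisfy Lemma~\ref{lem:prod} with $\xi=O(\delta+\zeta)$. By Lemma~\ref{lem:one}, the expected distance between the outputs under $W_i'$ and $W_0$ is at most $\eta$. So the expected distance between the outputs under $W_i$ and $W_0$ grows by at most $\eta+O(\delta+\zeta)$ with each $i$. At $i=|S|$ it is at least $1/4$, which proves the theorem.
\end{proof}

\end{document}
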